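# Grokking on Finite Groups: Tight Sample Thresholds for ReLU Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network trained with weight decay on part of a group's multiplication table either memorizes that part or learns the whole table, depending on how many entries it sees. We determine this critical number of entries, up to logarithmic factors, for every finite group $G$. It is $|G|\,D(G)$, where $D(G)$ is the least $d$ such that the irreducible representations of dimension at most $d$ separate the elements of $G$. The threshold is nearly linear in $|G|$ for abelian and symmetric groups, $|G|^{4/3}$ for $\mathrm{PSL}_2(p)$, and $|G|^{3/2}$ for affine groups. We also determine the whole learning curve. With $r$ examples per group element, the test cross-entropy is that of a predictor that knows the product exactly modulo the common kernel of the irreducible representations of dimension up to about $r$. The results concern global minimizers of wide two-layer ReLU networks. They hold for the raw outputs under the Poisson form of the cross-entropy loss, and under the softmax form after an explicit output offset computed from the weights. The main tool is a width-independent compression of a ReLU network into a short sum of combinatorial boxes.

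## 1 Introduction

Multiplication tables of finite groups are a standard test bed for generalization in neural networks. Power et al. [1] found that networks trained on a random part of such a table can learn the rest, a phenomenon they called *grokking*. They also found that weight decay helps and that the amount of data required depends on the operation. Varma et al. [2] proposed an explanation: weight decay chooses between a memorizing circuit, whose norm grows with the data, and a generalizing circuit, whose norm does not. The two cross at a *critical dataset size*, which they estimated by experiment. To our knowledge, how this size depends on the group has remained open.

Let $G$ be a group of order $N$. We study the two-layer ReLU network with one-hot inputs, whose score for the answer $c$ on the input $(a,b)$ is

$$f_\theta(a,b,c)=\sum_{j=1}^M w_j(c)\,\big(u_j(a)+v_j(b)\big)_+,\qquad u_j,v_j,w_j\in\mathbb R^G. \tag{1}$$

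It is trained on $m=rN$ independent uniform pairs $(a_i,b_i)$ with labels $a_ib_i$. For $d\ge0$, define

$$K_d=\bigcap_{\dim\rho\le d}\ker\rho,\qquad h(d)=\ln|K_d|,\qquad D=\min\{d: K_d=\{1\}\}, \tag{2}$$

where $\rho$ ranges over the complex irreducible representations (irreps) of $G$, and $K_d=G$ for $d<1$. A predictor that knows the coset $abK_d$ and guesses uniformly inside it has cross-entropy $h(d)$.

We make four contributions. First, we prove that for a weight decay that does not depend on the group law, the test loss $\mathcal L$ of every minimizer satisfies

$$h(rP)-\varepsilon\ \le\ \mathcal L\ \le\ h(r/P)+\varepsilon,\qquad P=O(\varepsilon^{-6}\ln^{15}N), \tag{3}$$

with high probability whenever $P\le r\le N$ (Thm. 2). The lower bound holds for every weight decay down to $N^{-10}$, so the critical dataset size is $ND$ up to logarithmic factors. Second, we prove a generalization bound for (1) that is informative with nearly $N$ examples, where the usual norm-based bounds need $N^2$ (Thm. 1). Third, we show that the least squared norm that fits the data with margin one is $N\sqrt{\min(r,D)}$ up to logarithmic factors, which establishes the crossover proposed in [2] for this architecture (Cor. 1). Fourth, we show that these networks can need polynomially more data than is statistically necessary (Sec. 5.3).

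Our statements are about minimizers of the regularized loss, not about the time that gradient descent takes to approach them. They are also asymptotic, and we have not optimized the logarithmic factors.

## 2 Example Groups

The following families serve as examples. Their character degrees are classical (see, e.g., [3]).

### 2.1 Abelian and Symmetric Groups

Every irrep of an abelian group has dimension one, so $D=1$. This includes modular addition. For $S_n$ with $n\ge5$, we have $K_d=A_n$ for $1\le d<n-1$, and $D=n-1=O(\ln N)$.

### 2.2 Heisenberg and Affine Groups

Let $p$ be an odd prime. The Heisenberg group of order $p^3$ has irreps of dimensions $1$ and $p$. For $1\le d<p$, the subgroup $K_d$ is the center, of order $p$. The affine group of maps $x\mapsto \alpha x+\beta$ on $\mathbb F_p$ has order $p(p-1)$ and irreps of dimensions $1$ and $p-1$. For $1\le d<p-1$, the subgroup $K_d$ consists of the $p$ translations. This example is essentially extremal, since $\sum_\rho(\dim\rho)^2=N$ gives $D<\sqrt N$ for every nontrivial group.

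### 2.3 Projective Linear Groups

For a prime $p\ge5$, the group $\mathrm{PSL}_2(p)$ is simple of order $p(p^2-1)/2$, and its smallest nontrivial irrep has dimension $(p\pm1)/2$. That dimension is $D$, and $h(d)=\ln N$ for all $d<D$.

## 3 Related Work

### 3.1 The Representation Theory Approach

*What does this approach explain?* Trained networks use Fourier features for modular addition [4] and irreps for other groups [5]. Stander et al. [6] describe their neurons in terms of cosets, and Wu et al. [7] connect the two descriptions. For quadratic activations, Morwani et al. [8] derive irrep features from margin maximization, under a condition on the character table. Marchetti et al. [9] and He et al. [10] analyze how such features arise during training on general finite groups.

*Where does it stop?* The theorems in these works describe which features are learned, and do not locate a sample threshold. The closest result on subsampled tables of general groups is due to Tian [11], who shows that about $d^2N\log N$ examples preserve the local maxima of an energy function associated with $d$-dimensional irreps, for quadratic activations. That is a sufficient condition for the stability of individual features, not a bound on the test loss.

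### 3.2 The Norm-Based Generalization Approach

*What does this approach explain?* Weight decay favors small norm and large margin, and these control generalization independently of the width [12, 13]. For modular addition, Mohamadi et al. [14] show that permutation-equivariant kernel methods need a constant fraction of the table. They also show that quadratic networks with large $\ell_\infty$-normalized margin generalize from $\tilde O(N^{5/3})$ examples. Huang and Li [15] obtain nearly linear bounds for modular addition with sinusoidal activations.

*Where does it stop?* The last two results are specific to cyclic groups. The general bounds for (1) are of order at least $\|\theta\|^2/\sqrt m$. Any network that learns the table has $\|\theta\|^2=\Omega(N)$ (Prop. 3), so these bounds say nothing until $m$ is comparable to the size of the table.

## 4 The Learning Curve of a Finite Group

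We construct a generalizing network and a memorizing network, whose norms bound the norm of a minimizer. We then show that a network of small norm cannot resolve the cosets of $K_d$, and that it cannot overfit.

### 4.1 Preliminaries: Energy and Losses

Throughout, $N\ge3$, $\ell=\ln N$, and $1\le r\le N$. The letter $C$ denotes an absolute constant that may change from line to line. Norms are Euclidean unless marked otherwise. Write $U_a=(u_j(a))_j$, $V_b=(v_j(b))_j$, and $W_c=(w_j(c))_j$. The *energy* and *local energy* of a network are

$$\mathcal E(\theta)=\frac{\|\theta\|^2}{N}=\frac1N\sum_j\big(\|u_j\|^2+\|v_j\|^2+\|w_j\|^2\big),\qquad e(a,b,c)=\|U_a\|^2+\|V_b\|^2+\|W_c\|^2 .$$

For a uniform pair $(a,b)$, each of $a$, $b$, $ab$ is uniform, so $\mathbb E\,e(a,b,ab)=\mathcal E(\theta)$.

We use three elementary operations. Joining two networks adds their outputs and their energies. Multiplying all weights by $\sqrt T$ multiplies the output and the energy by $T$. A single neuron can be rescaled, without changing its output, to have squared norm $2\|(u,v)\|\,\|w\|$. In particular, a constant output $\beta$ costs one neuron and energy $2|\beta|$.

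For scores $z\in\mathbb R^G$ and a label $y$, put $Z=N^{-1}\sum_c e^{z_c}$ and

$$\mathrm{CE}(z,y)=\ln Z+\ell-z_y,\qquad \mathrm{PL}(z,y)=Z-1+\ell-z_y .$$

The first is the softmax cross-entropy. The second is its classical Poisson form [16], which adds the normalization penalty $Z-1-\ln Z$. Thus $0\le\mathrm{CE}\le\mathrm{PL}$, the two agree when $Z=1$, and both equal $\ell$ at $z=0$. The training objectives are

$$J^{\mathrm{CE}}_\lambda(\theta)=\frac1m\sum_{i=1}^m\mathrm{CE}\big(f_\theta(a_i,b_i,\cdot),a_ib_i\big)+\lambda\,\mathcal E(\theta)$$

and the analogous $J^{\mathrm{PL}}_\lambda$. For $\lambda>0$ and any fixed width, both are continuous and coercive, so minimizers exist.

We always measure performance by the softmax cross-entropy. We write $\widehat{\mathcal L}(f)$ for its average over the sample and $\mathcal L(f)$ for its average over all $N^2$ pairs. The fraction of misclassified pairs is at most $\mathcal L(f)/\ln2$. Finally, for $\tau\ge0$ the *offset output* is

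$$f^\tau_\theta(a,b,c)=f_\theta(a,b,c)-\tau\|W_c\|^2 .$$

### 4.2 A Generalizing Network and a Memorizing Network

We first show that the characters of small irreps separate $K_d$ from its complement with a good margin. Let $\chi_\rho$ and $d_\rho$ denote the character and dimension of $\rho$.

**Lemma 1.** *For every $d\ge1$ there are numbers $x_\rho\ge0$ with $\sum x_\rho\le2\log_2^2N$ such that $\varphi=\sum_{d_\rho\le d}x_\rho\operatorname{Re}\chi_\rho/d_\rho$ satisfies $\varphi(g)=\varphi(1)$ for $g\in K_d$, and $\varphi(g)\le\varphi(1)-1$ for $g\notin K_d$.*

*Proof.* Each strict inclusion of subgroups changes the order by a factor of at least two. We can therefore choose at most $\log_2N$ irreps of dimension at most $d$ whose kernels intersect in $K_d$. Let $\rho$ be one of them, and let $g\notin\ker\rho$.

By the same doubling argument, the normal closure of $g$ is generated by at most $\log_2N$ conjugates of $g$. Its fixed space under $\rho$ is a proper invariant subspace, hence zero. It follows that $\operatorname{rank}(\rho(g)-I)\ge d_\rho/\log_2N$. So at least a fraction $1/\log_2N$ of the eigenvalues of $\rho(g)$ differ from $1$.

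For $j$ coprime to $N$, the Galois conjugate $g\mapsto\chi_\rho(g^j)$ is an irreducible character with the same degree and kernel. Let $\psi_\rho(g)$ be the average of $\chi_\rho(g^j)/d_\rho$ over $j\in(\mathbb Z/N\mathbb Z)^\times$. An eigenvalue of order $n>1$ averages to $\mu(n)/\phi(n)\le1/2$, where $\mu$ and $\phi$ are the Möbius and Euler functions. Hence $\psi_\rho=1$ on $\ker\rho$, and $\psi_\rho\le1-1/(2\log_2N)$ elsewhere. Take $\varphi=2\log_2N\sum\psi_\rho$, summing over the chosen irreps. ∎

The neurons in the next proof have the form that Wu et al. [7] found in trained networks. We draw their vectors from the sphere, which is a continuous tight frame, so that the energy can be bounded for every representation.

**Proposition 1.** *Let $\varphi$ be as in Lem. 1. For every integer $k\ge\ell$ there is a network of width $k$ and energy at most $C\ell^2\sqrt d$ with*

$$\max_{a,b,c}\big|f_\theta(a,b,c)-\varphi(c^{-1}ab)\big|\le C\ell^2\sqrt{d\ell/k}.$$

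*Proof.* Regard an irrep $\rho$ as an orthogonal representation on $\mathbb R^n$ with $n=2d_\rho$, so that $\operatorname{tr}\rho/n=\operatorname{Re}\chi_\rho/d_\rho$. Let $\xi$ be a standard Gaussian vector and $y,z$ uniform unit vectors, all independent. Define a random neuron by

$$u(a)=\langle\xi,\rho(a)^{-1}y\rangle,\qquad v(b)=-\langle\xi,\rho(b)z\rangle,\qquad w(c)=-\sqrt n\,\langle y,\rho(c)z\rangle .$$

Each weight has second moment $1$, and

$$\mathbb E_\xi\,(u(a)+v(b))_+=\|y-\rho(ab)z\|/\sqrt{2\pi}.$$

For a unit vector $p$, rotational symmetry gives $\mathbb E_y[-\|y-p\|\,y]=\nu_np$. With $t=\langle y,p\rangle$,

$$\nu_n=\tfrac12\,\mathbb E\big[t\big(\sqrt{2+2t}-\sqrt{2-2t}\big)\big]\ge\frac{\mathbb E\,t^2}{\sqrt2}=\frac1{\sqrt2\,n}.$$

Since $\mathbb E\,zz^\top=I/n$, the mean output of the neuron is $\kappa_\rho\operatorname{Re}\chi_\rho(c^{-1}ab)/d_\rho$, where

$$\kappa_\rho=\nu_n\sqrt{n/(2\pi)}\ge 1/\big(6\sqrt{d_\rho}\big).$$

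Put $A=\sum x_\rho/\kappa_\rho\le C\ell^2\sqrt d$. If $A=0$, use the zero network. Otherwise draw $k$ independent neurons, choosing $\rho$ each time with probability $x_\rho/(\kappa_\rho A)$, and multiply all weights by $\sqrt{A/k}$. The mean output is $\varphi(c^{-1}ab)$ and the mean energy is $3A$.

Before scaling, each weight is subgaussian with an absolute constant, so each neuron's output is subexponential with an absolute constant. By Bernstein's inequality [17], an average of $k$ such variables deviates from its mean by more than $s$ with probability at most $2\exp(-k\min(s^2,s)/C)$. A union bound over the $N^3$ triples gives uniform error at most $CA\sqrt{\ell/k}$ with probability at least $3/4$. By Markov's inequality, the energy is at most $6A$ with probability at least $1/2$. Both events therefore occur for some draw. ∎

Memorizing one example at a time costs energy of order $r$. It is much cheaper to memorize many examples with the same label together.

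**Proposition 2.** *If $r\le\sqrt N$, then with probability at least $1-1/N$ there is a network of width at most $36N\ell$ and energy at most $22\sqrt{\ell r}$ such that $f_\theta(a_i,b_i,c)=\mathbf 1[c=a_ib_i]$ for all $i$ and $c$.*

*Proof.* Let $S$ be the set of sampled pairs and $S_c$ the subset with product $c$. Draw an arc from $(a,b)\in S_c$ to a different pair $(a',b')\in S_c$ if $(a,b')\in S$. The out-degree of $(a,b)$ is

$$X_{a,c}=\#\{b':\ ab'\ne c,\ \ (a,b')\in S,\ \ (c\,b'^{-1},b')\in S\}.$$

Any $k$ values of $b'$ counted here require $2k$ distinct pairs to be sampled. Hence

$$\Pr[X_{a,c}\ge k]\le\binom Nk\Big(\frac rN\Big)^{2k}\le\frac1{k!}.$$

Take $k=\lceil8\ell\rceil\le9\ell$, so that $k!\ge e^k\ge N^8$. With probability at least $1-1/N$, all out-degrees are less than $k$. Every subgraph of the underlying undirected graph then has a vertex of degree at most $2k-2$, so each $S_c$ can be properly colored with $2k$ colors.

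Consider a color class of size $s$, with first coordinates $A$ and second coordinates $B$. We have $|A|=|B|=s$, and $(A\times B)\cap S$ is exactly this class. The identity

$$\mathbf 1_A(a)\mathbf 1_B(b)=(\mathbf 1_A(a))_+-(\mathbf 1_A(a)-\mathbf 1_B(b))_+$$

writes the indicator of $A\times B\times\{c\}$ as two neurons, of total squared norm $2(1+\sqrt2)\sqrt s\le5\sqrt s$ after rescaling. There are at most $2kN$ classes, of total size at most $m$. By Cauchy–Schwarz, the energy is at most $5\sqrt{2kNm}/N\le22\sqrt{\ell r}$. ∎

### 4.3 The Energy Needed to Resolve a Normal Subgroup

The next bound averages the margin over incorrect labels, as in [8], and applies the convolution estimate for quasirandom groups [18, 19] to the level sets of each neuron.

**Proposition 3.** *Let $K$ be a normal subgroup of $G$, and suppose that every irrep that is nontrivial on $K$ has dimension at least $d>0$. For every network and every offset $o\in\mathbb R^G$ added to its scores,*

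$$\mathcal L(f_\theta+o)\ge\ln|K|-\frac{\mathcal E(\theta)}{4\sqrt d}.$$

*Proof.* Let $\langle\cdot,\cdot\rangle_G$ and $\|\cdot\|_G$ refer to the uniform probability measure on $G$. Put $(Qw)(c)=w(c)-\mathbb E_{g\in K}\,w(cg)$. Since $K$ is normal, $Q$ is the orthogonal projection onto the isotypic components of the irreps that are nontrivial on $K$.

By Jensen's inequality,

$$\mathrm{CE}(z,y)\ge\ln\sum_{g\in K}e^{z_{yg}-z_y}\ge\ln|K|-(Qz)(y).$$

The function $Qo$ has mean zero. Averaging over $(a,b)$ therefore gives

$$\mathcal L(f_\theta+o)\ge\ln|K|-\sum_j\langle QH_j,w_j\rangle_G,\qquad H_j(c)=\mathbb E_a\big(u_j(a)+v_j(a^{-1}c)\big)_+ . \tag{4}$$

Write $(x*y)(c)=\mathbb E_a\,x(a)y(a^{-1}c)$ and $\hat x(\rho)=\mathbb E_a\,x(a)\rho(a)$. Plancherel's formula, summed over the irreps nontrivial on $K$, yields

$$\|Q(x*y)\|_G^2=\sum_\rho d_\rho\|\hat x(\rho)\hat y(\rho)\|_F^2\le\frac1d\sum_\rho\big(d_\rho\|\hat x(\rho)\|_F^2\big)\big(d_\rho\|\hat y(\rho)\|_F^2\big)\le\frac{\operatorname{Var}x\,\operatorname{Var}y}{d}.$$

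For a single neuron, $H=\int_{\mathbb R}\mathbf 1[u>t]*\mathbf 1[v>-t]\,dt$. Moreover,

$$\int_{\mathbb R}\operatorname{Var}\mathbf 1[u>t]\,dt=\tfrac12\,\mathbb E_{a,a'}|u(a)-u(a')|\le\|u\|_G/\sqrt2,$$

and likewise for $v$. The triangle inequality and the arithmetic–geometric mean inequality give

$$\|QH\|_G\le\frac{\|u\|_G+\|v\|_G}{2\sqrt{2d}}\le\frac{(\|u\|_G^2+\|v\|_G^2)^{1/2}}{2\sqrt d}.$$

Hence $\langle QH,w\rangle_G\le(\|u\|_G^2+\|v\|_G^2+\|w\|_G^2)/(4\sqrt d)$. Sum over the neurons and use (4). ∎

### 4.4 Compression into Boxes

A generalization bound must control all $N$ scores of an input at once. Sampling whole neurons, as in Maurey's method [20], does not do this, because a neuron's weights may be concentrated on a few group elements. We instead cut each neuron into level sets. We discard the pieces whose input and output levels are very unequal, and sample the rest.

**Lemma 2.** *For all $q\ge4$ and $\gamma,R>0$, there is a set $\mathcal F$ of functions on $G^3$ with*

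$$\ln|\mathcal F|\le120\,\ell\,q\,(\ln q)^2\,\ln(3N+2q+1)\,\frac R\gamma$$

*and the following property. For every network of any width with $\|\theta\|^2\le R$, some $\tilde f\in\mathcal F$ satisfies*

$$|\tilde f(a,b,c)-f_\theta(a,b,c)|\le\frac2q\,e(a,b,c)+\gamma\qquad\text{for all }a,b,c.$$

*Proof.* A *box* is a nonempty product $A_1\times A_2\times A_3\subseteq G^3$. Its *size* is one plus the sum of $|A_i|$ over the sides $A_i\ne G$. Put $\Lambda=5\ell q\ln q/\gamma$. Let $\mathcal F$ consist of the sums of functions $\pm(k/\Lambda)\mathbf 1_{\rm box}$, with integers $1\le k\le q$, whose boxes have total size at most $\sigma=24\Lambda R\ln q$.

Such a sum is encoded by listing, for each box, its signed integer and then the elements of its sides other than $G$. This is a word of length at most $\sigma$ in at most $3N+2q$ letters. The bound on $|\mathcal F|$ follows.

*Decomposition.* We have $w=w_+-w_-$ and

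$$(u+v)_+=u_++v_+-\min(u_+,v_-)-\min(u_-,v_+).$$

Each neuron is therefore a signed sum of eight *terms* $z(c)\,p(a,b)$ with $z,p\ge0$. For $s,t>0$, the set $B(s,t)=\{z>s,\ p>t\}$ is a box or is empty, and $zp=\iint\mathbf 1_{B(s,t)}\,ds\,dt$.

At a given triple, at most two terms of a neuron are nonzero, and their values of $p^2$ sum to at most $u(a)^2+v(b)^2$. Summing over all the terms that are nonzero at the triple gives

$$\sum\big(z(c)^2+p(a,b)^2\big)\le2e(a,b,c). \tag{5}$$

*Sampling.* Let $\Gamma=\{(s,t):\max(s/t,t/s)\le q\}$ and $k(s,t)=\lfloor\max(s/t,t/s)\rfloor$. For each term, take an independent Poisson process on $\Gamma$ with intensity $\Lambda/k(s,t)$. Each point contributes $(k(s,t)/\Lambda)\mathbf 1_{B(s,t)}$, with the sign of its term. Almost surely, only finitely many of these sets are nonempty. Let $\tilde f$ be the sum of all contributions.

*Error.* Fix a triple, and write $e$ for its local energy. Up to sign, a term contributes on average the area of $\Gamma\cap([0,z]\times[0,p])$. The part of this rectangle outside $\Gamma$ has area at most $(z^2+p^2)/(2q)$. By (5),

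$$|\mathbb E\tilde f-f_\theta|\le e/q .$$

The variance of a term's contribution is $\Lambda^{-1}\iint k$ over the same region, which is at most

$$\frac1\Lambda\left(\int_0^z\!\!\int_{s/q}^s\frac st\,dt\,ds+\int_0^p\!\!\int_{t/q}^t\frac ts\,ds\,dt\right)=\frac{(z^2+p^2)\ln q}{2\Lambda}.$$

So $\operatorname{Var}\tilde f\le e\ln q/\Lambda$. Put $\zeta=\Lambda/(q\ln q)=5\ell/\gamma$. Each point contributes at most $q/\Lambda\le1/\zeta$ in absolute value. The exponential formula for Poisson sums, together with $\exp(x)-1-x\le x^2$ for $|x|\le1$, gives

$$\mathbb E\exp\big(\pm\zeta(\tilde f-\mathbb E\tilde f)\big)\le\exp\big(\zeta^2\operatorname{Var}\tilde f\big)\le\exp(\zeta e/q).$$

Thus $|\tilde f-\mathbb E\tilde f|>e/q+\gamma$ has probability at most $2N^{-5}$. The asserted error bound holds at all triples with probability at least $1-2N^{-2}>1/2$.

*Size.* Since $1/k\le2\min(s/t,t/s)$, we have $\int_{t/q}^{qt}ds/k(s,t)\le3t\ln q$. If one side of a term's boxes is $\{x>t\}$, then the expected sum of its cardinalities over the sampled points is at most

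$$3\Lambda\ln q\int_0^\infty t\,|\{x>t\}|\,dt=\tfrac32\,\Lambda\ln q\,\|x\|^2 .$$

The same holds for the side $\{z>s\}$. We count that side twice, to pay for the additional one in the size of a box. Each of $u_\pm,v_\pm,w_\pm$ occurs in at most four terms of its neuron, so the expected total size is at most $12\Lambda\ln q\,\|\theta\|^2\le\sigma/2$. By Markov's inequality, $\tilde f\in\mathcal F$ with probability at least $1/2$. Some outcome therefore has both properties. ∎

The error in Lem. 2 can be large for an answer $c$ with an unusually long output vector. The offset in $f_\theta^\tau$ absorbs this error.

**Theorem 1.** *Let $0<\eta\le1$ and $\ell^{5/2}/(\eta\sqrt r)\le\tau\le1$. With probability at least $1-1/N$, every network of any width with $\mathcal E(\theta)\le N$ satisfies*

$$\mathcal L(f_\theta^\tau)\le(1+\eta)\,\widehat{\mathcal L}(f_\theta)+C\tau\,\big(\mathcal E(\theta)+1\big).$$

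*Proof.* The hypotheses imply $\eta,\tau\ge N^{-1/2}$. For a function $g$ on $G^3$, write $\mathrm{CE}_g(a,b)=\mathrm{CE}(g(a,b,\cdot),ab)$. Put $f=f_\theta$, $\bar e(a,b)=e(a,b,ab)$, and

$$X=\mathrm{CE}_{f^\tau}-2\tau\bar e .$$

Then $\mathcal L(f^\tau)\le\mathbb E X_++2\tau\mathcal E(\theta)$, so it suffices to bound $\mathbb EX_+$. Let $E\le2N$ be the least power of two that is at least $\max(1,\mathcal E(\theta))$. Since $|f|\le\|\theta\|^2$ and $|f^\tau|\le2\|\theta\|^2$, we have $X\le\ell+4NE\le5NE$.

*Step 1: a finite family between $X$ and the loss.* Fix $\gamma>0$, and apply Lem. 2 with $q=4/\tau$ and $R=NE$. Put

$$g=\tilde f-\tfrac\tau2\|W_c\|^2,\qquad x=\tfrac\tau2\big(\|U_a\|^2+\|V_b\|^2\big)+\gamma .$$

For every $c$ we have $f^\tau-x\le g\le f+x$. Apply these inequalities once to the log-sum-exp and once to the score of the correct answer. Since $2x+\tau\|W_{ab}\|^2=\tau\bar e+2\gamma$, we obtain

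$$\mathrm{CE}_g\le\mathrm{CE}_f+\tau\bar e+2\gamma,\qquad\mathrm{CE}_{f^\tau}\le\mathrm{CE}_g+\tau\bar e+2\gamma .$$

Hence $X-2\gamma\le\mathrm{CE}_g-\tau\bar e\le\mathrm{CE}_f+2\gamma$.

The middle expression is determined by $\tilde f$ and the $3N$ numbers $\tau\|U_a\|^2$, $\tau\|V_b\|^2$, $\tau\|W_c\|^2$. Round these numbers down to multiples of $\gamma$, and call the resulting function $Y$. Rounding changes $\mathrm{CE}_g$ by at most $\gamma/2$ and $\tau\bar e$ by at most $3\gamma$, so

$$X-6\gamma\le Y\le\mathrm{CE}_f+6\gamma . \tag{6}$$

The rounded numbers sum to at most $\tau NE$, so they can be chosen in at most $(3N+1)^{\tau NE/\gamma}$ ways. As $q\le4\sqrt N$, the function $Y$ belongs to a family $\mathcal Y(E,\gamma)$ that does not depend on the sample and satisfies

$$\ln|\mathcal Y(E,\gamma)|\le\frac{C\ell^4NE}{\tau\gamma}. \tag{7}$$

*Step 2: comparing tails.* Let $\Pr$ and $\widehat\Pr$ denote the uniform and empirical measures on pairs, and put $\kappa=\eta/15$. For a fixed set $A$ of pairs,

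$$\mathbb E\exp\big(-\kappa m\widehat\Pr(A)\big)\le\exp\big(-m\Pr(A)\,\kappa/(1+\kappa)\big).$$

By Markov's inequality, except with probability $\exp(-s)$,

$$\Pr(A)\le(1+\kappa)\widehat\Pr(A)+\frac{2s}{\kappa m}. \tag{8}$$

Put $t_i=\tau(1+\kappa)^i$ and $\gamma_i=(t_i-t_{i-1})/6$. For each $E$, consider the indices $i\ge1$ with $t_{i+1}<5NE$. There are at most $C\ell/\eta$ of them. Apply (8) to every set $\{Y>t_i\}$ with $Y\in\mathcal Y(E,\gamma_i)$, taking $s=\ln|\mathcal Y(E,\gamma_i)|+C\ell$. There are at most $C\ell^2\sqrt N$ pairs $(E,i)$, so all these inequalities hold together with probability at least $1-1/N$.

By (6), $X>t_{i+1}$ implies $Y>t_i$, which in turn implies $\mathrm{CE}_f>t_{i-1}$. Using (7), every network under consideration satisfies

$$\Pr[X>t_{i+1}]\le(1+\kappa)\,\widehat\Pr[\mathrm{CE}_f>t_{i-1}]+\frac C{\eta m}\Big(\frac{\ell^4NE}{\tau\gamma_i}+\ell\Big). \tag{9}$$

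*Step 3: integrating.* We have

$$\mathbb EX_+\le t_2+\sum_i(t_{i+2}-t_{i+1})\Pr[X>t_{i+1}].$$

The weights in this sum satisfy $t_{i+2}-t_{i+1}=(1+\kappa)^3(t_{i-1}-t_{i-2})\le C\gamma_i$, and their total is at most $10NE$. Also,

$$\sum_i(t_{i-1}-t_{i-2})\,\widehat\Pr[\mathrm{CE}_f>t_{i-1}]\le\widehat{\mathcal L}(f).$$

Substituting (9) and $m=rN$ gives

$$\mathbb EX_+\le2\tau+(1+\kappa)^4\,\widehat{\mathcal L}(f)+\frac{C\ell^5E}{\eta^2\tau r}+\frac{C\ell E}{\eta r}.$$

The last two terms are at most $C\tau E$ by the lower bound on $\tau$. Finally, $(1+\kappa)^4\le1+\eta$ and $E\le2(\mathcal E(\theta)+1)$. ∎

Under the Poisson loss, a minimizer has no unusually long output vectors, so the offset is not needed.

**Lemma 3.** *If $r\ge6\ell$, then with probability at least $1-1/N$, every minimizer of $J_\lambda^{\mathrm{PL}}$ has $\|W_c\|^2\le3\ell/\lambda$ for all $c$.*

*Proof.* Let $n_c$ be the number of examples with label $c$. By Chernoff's bound, all $n_c\le2r$ except with probability $N\exp(-r/3)\le1/N$. The part of the objective that depends on $W_c$ is

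$$\frac1m\sum_i\Big(\frac{\exp f_\theta(a_i,b_i,c)}N-\mathbf 1[a_ib_i=c]\,f_\theta(a_i,b_i,c)\Big)+\frac\lambda N\|W_c\|^2 .$$

It equals $1/N$ at $W_c=0$, so it is at most $1/N$ at a minimizer. Since $\exp(z)/N-z\ge-\ell$ for all real $z$, the first part is at least $-n_c\ell/m$. Hence $\lambda\|W_c\|^2\le1+n_c\ell/r\le3\ell$. ∎

### 4.5 Matching Bounds for Minimizers

**Theorem 2.** *There are absolute constants $C_1,C_2$ such that the following holds with probability at least $1-2/N$, for every group $G$ of order $N\ge3$, every $\varepsilon\in(0,1)$, $d\ge1$, $1\le r\le N$, and every width $M\ge40N\ell$.*

*(i) Suppose that $r\le\varepsilon^2d/(C_2\ell^3)$. For every $\lambda\ge N^{-10}$, every minimizer $\theta$ of $J^{\mathrm{CE}}_\lambda$ or $J^{\mathrm{PL}}_\lambda$, and every offset $o$ (including $o=0$),*

$$\mathcal L(f_\theta+o)\ge h(d)-\varepsilon .$$

*(ii) Suppose that $r\ge C_2\ell^{15}d/\varepsilon^6$, and set*

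$$\tau=\frac{4\ell^{7/2}}{\varepsilon\sqrt r},\qquad \lambda=\frac{C_1\tau\ell}{\varepsilon}.$$

*Every minimizer of $J^{\mathrm{PL}}_\lambda$ satisfies $\mathcal L(f_\theta)\le h(d)+\varepsilon$, and every minimizer of $J^{\mathrm{CE}}_\lambda$ satisfies $\mathcal L(f^\tau_\theta)\le h(d)+\varepsilon$.*

*Proof.* (i) If $K_d$ is trivial, there is nothing to prove. Otherwise $r\le d<D<\sqrt N$, so Prop. 2 applies. Multiply the output of its network by $11\ell$ and add the constant $-10\ell$. The resulting network fits within width $M$, and its energy is at most $C\ell^{3/2}\sqrt r$. On each example it gives score $\ell$ to the correct answer and $-10\ell$ to the others, so both losses are at most $N^{-10}\le\lambda$.

Comparing objectives, every minimizer has $\mathcal E(\theta)\le1+C\ell^{3/2}\sqrt r$. Every irrep that is nontrivial on $K_d$ has dimension greater than $d$. Prop. 3 now gives

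$$\mathcal L(f_\theta+o)\ge h(d)-C\ell^{3/2}\sqrt{r/d}\ge h(d)-\varepsilon .$$

(ii) We choose $C_1$ large first and $C_2$ large afterward. With $\varphi$ from Lem. 1, consider

$$F(a,b,c)=2\ell\,\big(\varphi(c^{-1}ab)-\varphi(1)\big)+\beta,$$

where $\beta\in[0,\ell]$ is the constant that makes $Z=1$ on every input. Both losses of $F$ equal

$$\ln\sum_{g\in G}\exp\big(2\ell(\varphi(g)-\varphi(1))\big)\le\ln\big(|K_d|+1/N\big)\le h(d)+1/N .$$

By Prop. 1 with $k=N$, some network of width $N+1$ and energy at most $C\ell^3\sqrt d$ is uniformly within $\Delta=C\ell^{7/2}\sqrt{d/N}$ of $F$. Its Poisson loss exceeds that of $F$ by at most $\exp(\Delta)-1+\Delta$. Therefore the minimum of either objective is at most

$$h(d)+1/N+\big(\exp(\Delta)-1+\Delta\big)+C\lambda\ell^3\sqrt d\ \le\ h(d)+\varepsilon/4 .$$

Here we used $N\ge r\ge C_2\ell^{15}d/\varepsilon^6$, which in particular gives $\lambda\ell^3\sqrt d\le4C_1\varepsilon/\sqrt{C_2}$.

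Let $\theta$ minimize either objective. Since $\mathrm{CE}\le\mathrm{PL}$, we have $\widehat{\mathcal L}(f_\theta)\le h(d)+\varepsilon/4$. Comparison with the zero network also gives

$$\widehat{\mathcal L}(f_\theta)\le\ell,\qquad \mathcal E(\theta)\le\frac\ell\lambda=\frac{\varepsilon}{C_1\tau}\le N .$$

For large $C_2$ we have $\tau\le1$, so Thm. 1 applies with $\eta=\varepsilon/(4\ell)$. It yields

$$\mathcal L(f_\theta^\tau)\le\widehat{\mathcal L}(f_\theta)+\frac\varepsilon4+\frac{C\varepsilon}{C_1}+C\tau\le h(d)+\frac{3\varepsilon}4 .$$

This proves the softmax statement. For the Poisson objective, Lem. 3 shows that every offset $\tau\|W_c\|^2$ lies between $0$ and $3\tau\ell/\lambda=3\varepsilon/C_1\le\varepsilon/4$. Removing the offsets therefore changes the loss by at most $\varepsilon/4$. ∎

**Remark 1** (*One weight decay for all groups*). The value of $\lambda$ in (ii) depends only on $N$, $r$, and $\varepsilon$. With $P=C_2\ell^{15}/\varepsilon^6$, applying (i) with $d=rP$ and (ii) with $d=r/P$ gives (3).

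**Remark 2** (*Fewer than $N$ examples*). If $m<N$, then at least $N-m$ elements $a$ never occur as a left input, and a minimizer has $U_a=0$ for all of them. For fixed $b$, these inputs receive the same scores and have distinct labels. Hence $\mathcal L\ge(1-m/N)\ln(N-m)$, with or without offsets. This supplies the matching lower bound when $D$ is polylogarithmic in $N$.

## 5 Interpretation of the Learning Curve

### 5.1 Thresholds and Plateaus

*How much of the table is needed?* We have $h(D)=0$, and $h(d)\ge\ln2$ for $d<D$. By Thm. 2 and Remark 2, the number of examples needed for a small test loss is $ND$, up to logarithmic factors. For the groups of Sec. 2, this gives the following.

| Group | $D$ | Critical dataset size, up to logarithms | Plateau before the threshold |
|---|---|---|---|
| Abelian | $1$ | $N$ | not resolved at this precision |
| $S_n$ | $n-1$ | $N$, that is, $n!\cdot\mathrm{poly}(n)$ | not resolved at this precision |
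| Heisenberg | $p$ | $N^{4/3}$ | $\frac13\ln N$ |
| $\mathrm{PSL}_2(p)$ | $(p\pm1)/2$ | $N^{4/3}$ | $\ln N$ |
| Affine | $p-1$ | $N^{3/2}$ | $\ln p\approx\frac12\ln N$ |

For $\mathrm{PSL}_2(p)$, the loss stays at the level of uniform guessing and then falls to nearly zero. For the affine group, nearly $N$ examples remove the uncertainty about the slope of the product, while its translation part takes $N^{3/2}$ examples.

The function $h$ is additive over direct products, so a learning curve can have any fixed number of separated steps. Products of an affine group with a cyclic group realize every threshold exponent between $1$ and $3/2$.

### 5.2 Memorization Versus Generalization

*Is the threshold the point at which generalizing becomes cheaper than memorizing?* A network has *margin one* if, on every example, the correct score exceeds all other scores by at least one. Let $\mathcal E^*$ be the infimum of the energy over such networks of all widths.

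**Corollary 1.** *If $C\ell^5\le r\le N$, then with probability at least $1-2/N$,*

$$\frac{\sqrt{\min(r,D)}}{C\ell^{7/2}}\le\mathcal E^*\le C\ell^2\sqrt{\min(r,D)} .$$

*Moreover, let $\tau=\ell^{5/2}/\sqrt r$. For every margin-one network of energy at most $2\mathcal E^*$, the rule $\arg\max_cf^\tau_\theta(a,b,c)$ errs on a fraction at most $C\ell^{11/2}\sqrt{D/r}$ of the table.*

*Proof.* Apply Prop. 1 with $d=D$ and $k$ so large that the error is at most $1/4$, and double the output. This gives $\mathcal E^*\le C\ell^2\sqrt D$. If $r\le D$, Prop. 2 gives $\mathcal E^*\le22\sqrt{\ell r}$. The upper bound follows.

Now take a margin-one network of energy $E$. If $4\ell E>N$, then $E$ satisfies the asserted lower bound, and when also $E\le2\mathcal E^*$ the asserted error bound exceeds one. So assume $4\ell E\le N$, and multiply all weights by $\sqrt{4\ell}$. This does not change the decision rule of $f^\tau_\theta$, and it makes the training loss at most $N^{-3}$.

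The subgroup $K_{D-1}$ is nontrivial, and every irrep that is nontrivial on it has dimension at least $D$. Prop. 3, together with Thm. 1 for $\eta=1$, shows that the scaled network satisfies

$$\ln2-\frac{\ell E}{\sqrt D}\le\mathcal L(f^\tau_\theta)\le2N^{-3}+C\tau(4\ell E+1).$$

The hypothesis on $r$ makes $2N^{-3}+C\tau\le\ln2-1/2$. Thus $\ell E\,(D^{-1/2}+4C\tau)\ge1/2$, which is the lower bound on $E$. The right-hand inequality, with $E\le C\ell^2\sqrt D$, gives the error bound. ∎

Up to logarithmic factors, no network fits the data more cheaply than the better of the two constructions in Sec. 4.2.

### 5.3 Comparison with the Statistical Limit

A group law on $N$ labeled elements is determined by its identity and the left multiplications by at most $\log_2N$ generators. There are therefore at most $N(N!)^{\log_2N}$ such laws. By a union bound, any law consistent with $O(N\ell^2/\varepsilon)$ examples is, with high probability, correct on all but a fraction $\varepsilon$ of the table. Mixing its prediction with the uniform distribution gives a small cross-entropy, at the cost of one more logarithmic factor.

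Nearly $N$ examples thus suffice for every group. The additional factor $D$, which can be as large as about $\sqrt N$, is a cost of the network and its regularizer.

## 6 Related Work, Revisited

### 6.1 Which Representations Matter

Levine [21] poses the problem of predicting which irreps gradient flow with weight decay selects. Thm. 2 addresses a coarser question about minimizers: it identifies the quotient of $G$ whose entropy is learned at each sample size. The relevant cutoff in dimension is linear in $r$. For comparison, the stability condition in [11], which concerns a different activation, covers dimensions up to about $\sqrt r$.

### 6.2 Compression and Matrix Completion

Bounding generalization by compressing the trained network is a well-established strategy [22]. Thm. 1 is also analogous to the max-norm bounds of Srebro and Shraibman [23], under which an $N\times N$ matrix with bounded factors is learned from about $N$ entries. Their argument rests on Grothendieck's inequality. Here Lem. 2 plays that role for the nonlinear three-way factorization (1), using only the Euclidean norm that weight decay controls.

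## 7 Extensions and Future Directions

### 7.1 Raw Softmax Outputs and Accuracy

Our upper bound for the softmax objective uses the offset $\tau\|W_c\|^2$. An analogue of Lem. 3 for that objective would remove it, and we do not know whether one holds. Our lower bound concerns the cross-entropy. It does not exclude a minimizer that ranks the correct answer first by a vanishing margin, and a matching lower bound for the classification error remains open.

### 7.2 Training Dynamics

Thm. 1 holds for all networks of energy at most $N$ simultaneously. The softmax conclusion of Thm. 2(ii) therefore extends, with $\varepsilon$ replaced by $O(\varepsilon)$, to any algorithm that minimizes the objective to within $\varepsilon$. Whether gradient descent does so in polynomial time near the threshold is a separate question.

### 7.3 Other Architectures

Additional layers, factored embeddings, and other activations change the energies of both memorization and generalization. It would be interesting to know whether some standard architecture with weight decay attains the statistical limit of Sec. 5.3 on every group.
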